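\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\tb}[1]{\textbf{#1}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Error and Risk of Spectral-graph Based Classifications: Short Proofs by Trial Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Pan and Wu measured the quality of a least squares classifier by its fitting error and its spectral risk. Their main result concerns the normalized radial basis function network (nRBFN). On an ideal graph the fit is exact, and for balanced classes the risk lies between the number of classes and the size of the basis. On a perturbed graph both quantities remain under control. In this paper, we give a shorter proof, which never solves the least squares problem and only compares its solution with one trial matrix. In the ideal case, this removes two auxiliary results from the original proof. In the perturbation case, it replaces matrix perturbation theory by the expansion of one square, closes a gap in the original argument, and gives stronger bounds under a weaker hypothesis. The same method proves the companion theorems on linear regression for classification (LRC) and on $\ell_2$-norm regularization. All proofs are self-contained.
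\end{abstract}

\tb{Keywords:} classification, spectral risk, radial basis function network, least squares, perturbation, regularization.

\section{Introduction}

When a graph splits into disconnected parts, the indicator vectors of the parts are eigenvectors of its Laplacian matrix. This fact underlies spectral clustering \cite{Luxburg}. Hu, Pan and Wu \cite{HPW} carried it over to two supervised methods, linear regression for classification (LRC) and the normalized radial basis function network (nRBFN) \cite{Moody,Specht}. They called a similarity graph ideal when no edge joins different classes, and they studied two quantities: the fitting error $\epsilon\geq 1$, and the spectral risk $\gamma$, which serves as a warning of overfitting.

Their main theorem bounds these quantities for nRBFN. With $K$ balanced classes and $r$ basis vectors, an ideal graph gives $\epsilon=1$ and $K\leq\gamma\leq r$ \cite[Theorem 10, Corollary 11]{HPW}. A second part extends the upper bounds to graphs that are nearly ideal \cite[Theorem 12]{HPW}. Companion theorems treat LRC and show that regularization raises the error and lowers the risk.

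To our knowledge, the proofs in \cite{HPW} are the only ones available. They work from the form of the solution. The ideal case examines the column sums and the block pattern of a product containing an inverse matrix. The perturbation case imports condition numbers and applies them row by row. The regularization theorem follows the signs of a sequence built from the singular values.

\subsection{Our Work}
In this paper, we argue from the fact that the solution is a minimizer. In each case, we write down a trial matrix and compare the two.

On an ideal graph, the trial matrix is the table of labels of the basis. Its residual is zero, so it is the solution. Under perturbation or regularization, the trial matrix is a scalar multiple of the old solution. The spectral risk does not change when the weights are rescaled, so we are free to choose the scalar that makes the comparison easy.

Our contributions are the following.
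\begin{enumerate}
\item We prove the ideal case of the main theorem, with its equality cases, directly from the definitions (Theorem~\ref{theo:ideal}).
\item We prove the perturbation case in a stronger form, in which the class sizes play no role (Theorem~\ref{theo:pert}). The original proof uses a first-order estimate as though it held for finite noise. We show by an example that it does not.
\item We give short proofs of the remaining theorems of \cite{HPW} (Theorems~\ref{theo:lrc}, \ref{theo:reg} and \ref{theo:leading}).
\end{enumerate}

Section~\ref{sec:review} recalls the definitions. Section~\ref{sec:risk} contains the proofs for nRBFN, LRC and regularization, in that order. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:future} lists open points. Appendix~\ref{sec:gap} deals with the leading singular vectors.

\tb{Notations}. $F=[F_1,\dots,F_n]\in\mathbb{R}^{K\times n}$: indicator matrix, in which $F_j$ is the $k$th unit vector when sample $j$ has class $k$. $n_k$: size of class $k$. $\langle M,N\rangle\doteq\sum_{ij}M_{ij}N_{ij}$. $\|M\|$: Frobenius norm. $\|M\|_2$: spectral norm. $\mb{1}$: all-ones column vector of the appropriate length.

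\section{Spectral-graph Based Classifications: a Review}\label{sec:review}
The definitions in this section are those of \cite{HPW}. None of the results of that paper will be used.

\subsection{Fitting Error and Spectral Risk}
Let $A\in\mathbb{R}^{r\times n}$ have independent rows, and consider
\begin{equation}\label{equ:lr}
\min_D\, f(D),\qquad f(D)\doteq\|F-DA\|^2.
\end{equation}
The minimizer $D^*$ is unique, and $D^*A$ is the orthogonal projection of $F$ onto the space of all matrices $MA$. Thus, for every $M$,
\begin{equation}\label{equ:proj}
\langle F,MA\rangle=\langle D^*A,MA\rangle,\qquad f(M)=f(D^*)+\|D^*A-MA\|^2.
\end{equation}

\begin{definition}
\tb{(fitting error and spectral risk)} For a weight matrix $D\neq\mb{0}$, put
\[
\epsilon(D)\doteq 1+\frac{f(D)}{\|DA\|^2},\qquad
\gamma(D)\doteq\frac{\|D\|^2\|A\|^2}{\|DA\|^2}.
\]
The corresponding absolute measures are $f(D)$ and $\alpha(D)\doteq\|D\|^2$. When the argument is omitted, it is the minimizer.
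\end{definition}

\subsection{The Two Classifiers}
For LRC, the samples are the columns $A_j$ of a matrix $A$ with $A\mb{1}=\mb{0}$. Put
\[
\beta\doteq-\min_{ij}A_i^TA_j,\qquad
\tilde A\doteq\begin{bmatrix}\sqrt\beta\,\mb{1}^T\\A\end{bmatrix},\qquad
W\doteq\tilde A^T\tilde A=\beta\mb{1}\mb{1}^T+A^TA.
\]
LRC is problem (\ref{equ:lr}) with data matrix $\tilde A$.

For nRBFN, a basis $G_1,\dots,G_r$ is chosen among the samples. It has $r_k\geq1$ members in class $k$, and $F_{G_i}$ denotes the indicator vector of $G_i$. The similarity of $G_i$ to sample $j$ is $W_{ij}\geq0$. Dividing each column by its sum gives $\tilde W\doteq W\diag(\mb{1}^TW)^{-1}$, and nRBFN is the problem
\begin{equation}\label{equ:nrbfn}
\min_X\,\|F-X\tilde W\|^2.
\end{equation}
As in \cite{HPW}, the matrices $\tilde A$ and $\tilde W$ are assumed to have independent rows. In particular, $\beta>0$.

\begin{definition}
\tb{(ideal graph condition)} For either classifier, the graph is ideal if $W_{ij}=0$ whenever row $i$ and column $j$ belong to different classes.
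\end{definition}

\section{Error and Risk Analysis}\label{sec:risk}
We begin with the two parts of the main theorem. We then apply the same method to LRC and to regularization.

\subsection{Error and Risk Bounds of nRBFN}
\subsubsection{Ideal Case}
The following statement contains Theorem~10 of \cite{HPW}, together with Theorem~3 and Proposition~4 there.

\begin{theorem}\label{theo:ideal}
On an ideal graph, the solution of (\ref{equ:nrbfn}) is $C\doteq[F_{G_1},\dots,F_{G_r}]$. It satisfies $C\tilde W=F$, so $\epsilon=1$, and
\begin{equation}\label{equ:ideal}
\frac rn\sum_{k=1}^K\frac{n_k}{r_k}\leq\gamma\leq r.
\end{equation}
The upper bound is attained if and only if every column of $\tilde W$ has a single nonzero entry. The lower bound is approached as the columns become uniform within their classes. It is attained if and only if all $r_k=1$.
\end{theorem}

\begin{proof}
Column $j$ of $C\tilde W$ is $\sum_i\tilde W_{ij}F_{G_i}$, a weighted average of copies of $F_j$. Hence $C\tilde W=F$, and $C$ is the minimizer. Since $\|C\|^2=r$ and $\|F\|^2=n$, we get $\gamma=\frac rn\|\tilde W\|^2$.

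In a column of class $k$, the $r_k$ within-class entries $w_i\in[0,1]$ sum to one, so
\[
\frac1{r_k}+\sum_i\Big(w_i-\frac1{r_k}\Big)^2=\sum_iw_i^2=1-\sum_iw_i(1-w_i).
\]
Summing over the columns gives (\ref{equ:ideal}) and the exact gap on each side. The upper gap vanishes when all entries are $0$ or $1$. The lower gap is $r/n$ times the squared distance to uniform columns. Uniform columns make the rows of each class equal, so by independence they occur exactly when all $r_k=1$.
\end{proof}

The original proof reaches $X^*=C$ from the formula $X^*=F\tilde W^T(\tilde W\tilde W^T)^{-1}$. It shows by a projection argument that the columns of $X^*$ sum to one \cite[Lemma 2]{HPW}, and then locates their nonzero entries through the blocks of the inverse \cite[Proposition 4]{HPW}. The first two sentences above replace both steps.

Corollary~11 of \cite{HPW} assumes that the classes and the basis are both balanced. Either assumption is enough.

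\begin{corollary}
On an ideal graph, if all $r_k$ are equal, or all $n_k$ are equal, then $K\leq\gamma\leq r$.
\end{corollary}

\begin{proof}
In the first case, the left side of (\ref{equ:ideal}) is $K$. In the second, it is $\frac1K(\sum_kr_k)(\sum_k1/r_k)$, which is at least $K$ by the Cauchy--Schwarz inequality.
\end{proof}

Some balance is needed. Let one class have two basis vectors and the columns $(0.6,0.4)^T$ and $(0.4,0.6)^T$, each twice, and let a second class consist of one sample. Then $\gamma=\frac35(4\cdot0.52+1)=1.848<K$.

\subsubsection{Perturbation Case}
Let $\tilde W$ be ideal, with spectral risk $\gamma$ and smallest singular value $\sigma=1/\|\tilde W^\dag\|_2$. Let $\tilde W'=\tilde W+\Delta W$, and measure the noise by
\[
\xi\doteq\|\Delta W\|_2/\sigma,\qquad\delta\doteq\|\Delta W\|/\|\tilde W\|.
\]
Write $X'$, $\epsilon'$ and $\gamma'$ for the solution, the error and the risk when $\tilde W'$ replaces $\tilde W$ in (\ref{equ:nrbfn}).

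\begin{theorem}\label{theo:pert}
If $\xi<1$, then $\tilde W'$ has independent rows, and
\begin{equation}\label{equ:pert}
\epsilon'\leq\frac1{1-\xi^2},\qquad
\gamma'\leq\gamma\Big(\frac{1+\delta}{1-\xi}\Big)^2.
\end{equation}
\end{theorem}

\begin{proof}
Every $M$ satisfies $\|M\tilde W\|\geq\sigma\|M\|$ and $\|M\Delta W\|\leq\xi\sigma\|M\|$. Therefore
\begin{equation}\label{equ:lower}
\|M\tilde W'\|\geq(1-\xi)\sigma\|M\|,
\end{equation}
and the rows of $\tilde W'$ are independent. Put $Y\doteq X'\tilde W'$, $Z\doteq C\tilde W'$ and $c\doteq\|Y\|/\|F\|\leq1$. Since $C\tilde W=F$,
\begin{equation}\label{equ:res}
\|F-Y\|\leq\|F-Z\|=\|C\Delta W\|\leq\xi\sigma\|C\|\leq\xi\|F\|.
\end{equation}
As $\|F\|^2=\|Y\|^2+\|F-Y\|^2$, it follows that $c^2\geq1-\xi^2$ and $\epsilon'=1/c^2$. This is the first bound.

For the second, take $c^2C$ as the trial matrix. By (\ref{equ:proj}) we have $\langle Y,Z\rangle=\langle F,Z\rangle$, so
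\[
\|Y-c^2Z\|^2=c^2\big(\|F\|^2-2\langle F,Z\rangle+c^2\|Z\|^2\big)\leq c^2\|F-Z\|^2.
\]
By (\ref{equ:lower}) and (\ref{equ:res}), this gives $(1-\xi)\|X'-c^2C\|\leq c\,\xi\|C\|$. Hence
\[
\frac{\|X'\|}{\|Y\|}\leq\Big(c+\frac{\xi}{1-\xi}\Big)\frac{\|C\|}{\|F\|}\leq\frac1{1-\xi}\,\frac{\|C\|}{\|F\|}.
\]
Multiply by $\|\tilde W'\|\leq(1+\delta)\|\tilde W\|$ and square.
\end{proof}

Theorem~12 and Corollary~13 of \cite{HPW} follow by weakening (\ref{equ:pert}). They involve the imbalance ratios $n_\rho\doteq\sqrt{\max_kn_k/\min_kn_k}$ and $r_\rho\doteq\sqrt{\max_kr_k/\min_kr_k}$.

\begin{corollary}\label{coro:pert}
We have $\delta\leq\xi$. If $\xi<1/n_\rho$, then
\[
\epsilon'\leq1+\frac{n_\rho^2\xi^2}{(1-n_\rho\xi)^2},\qquad
\gamma'\leq\gamma(1+\delta)^2\Big(\frac{1+r_\rho\xi}{1-n_\rho\xi}\Big)^2\leq\gamma\frac{(1+r_\rho\xi)^4}{(1-n_\rho\xi)^2}.
\]
\end{corollary}

\begin{proof}
The rows of $\Delta W$ have length at most $\xi\sigma$, and those of $\tilde W$ have length at least $\sigma$, so $\delta\leq\xi$. The rest follows from (\ref{equ:pert}), because $n_\rho,r_\rho\geq1$ and $1/(1-\xi^2)=1+\xi^2/(1-\xi^2)\leq1+\xi^2/(1-\xi)^2$.
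\end{proof}

The proof in \cite{HPW} asserts that each row $x$ of the solution moves by at most $\xi\|x\|$. This is deduced from a condition number \cite[Theorem 18.1]{Trefethen}, which describes only infinitesimal noise, and it can fail. Take
\[
F=\tilde W=[I_2\ \ I_2],\qquad\tilde W'=[P\ \ P],\qquad
P=\frac14\begin{bmatrix}3&1\\1&3\end{bmatrix},\qquad
P^{-1}=\frac12\begin{bmatrix}3&-1\\-1&3\end{bmatrix}.
\]
Here $\xi=1/2$, $C=I_2$ and $X'=P^{-1}$, so each unit row of $C$ moves by $1/\sqrt2>\xi$. Corollary~\ref{coro:pert} shows that the bounds stated in \cite{HPW} are true nevertheless.

\subsection{Error and Risk Bounds of LRC}
Next we prove Theorems~1 and~15 of \cite{HPW}, without decomposing the data matrix or the Laplacian matrix. We use the familiar \emph{row-sum bound}: no eigenvalue of a symmetric nonnegative matrix $M$ exceeds its largest row sum. To see this, read $Mv=\mu v$ at a coordinate where $|v_i|$ is largest.

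Let $m$, $\bar\zeta$ and $m'$ be the minimum, the mean and the maximum of the $\|A_j\|^2$. When $m>0$, put $\zeta_\rho\doteq m'/m$, and let $\theta_u$ be the widest angle between two samples.

\begin{theorem}\label{theo:lrc}
For LRC on an ideal graph, the largest singular value of $\tilde A$ is $\sqrt{\beta n}$, and the rows of $F$ lie in its right singular subspace. Moreover $D^*\tilde A=F$, $\epsilon=1$ and $\gamma=1+\bar\zeta/\beta$. When $m>0$,
\[
1+\frac1{\zeta_\rho|\cos\theta_u|}\leq\gamma\leq1+\frac{\zeta_\rho}{|\cos\theta_u|}.
\]
\end{theorem}

\begin{proof}
The matrix $W=\tilde A^T\tilde A$ is symmetric and nonnegative, with row sums $\beta n$. Column $j$ of $FW$ is $\sum_iW_{ij}F_i=\beta nF_j$. So $FW=\beta nF$, and the row-sum bound gives the first claim.

The trial matrix $D\doteq F\tilde A^T/(\beta n)$ satisfies $D\tilde A=F$, so it is the minimizer. Also $\|D\|^2=\langle FW,F\rangle/(\beta n)^2=1/\beta$ and $\|\tilde A\|^2=n(\beta+\bar\zeta)$, which give $\gamma=1+\bar\zeta/\beta$.

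Finally, $\cos\theta_u<0$ because $\beta>0$. Every pair of samples has $-A_i^TA_j\leq m'|\cos\theta_u|$, and the widest pair has $-A_i^TA_j\geq m|\cos\theta_u|$. Thus $\beta/|\cos\theta_u|$ and $\bar\zeta$ both lie in $[m,m']$, and their ratio lies in $[1/\zeta_\rho,\zeta_\rho]$.
\end{proof}

\subsection{Effect of $\ell_2$-norm Regularization}
We return to the general problem (\ref{equ:lr}), where $F$ may now be any matrix with $FA^T\neq\mb{0}$. Let $D$ be its solution. For $\lambda'>0$, let $B$ be the unique minimizer of the strictly convex function
\[
g(M)\doteq\|F-MA\|^2+\lambda'\|M\|^2.
\]
With $\lambda'=\lambda\|A\|^2$, the definitions give $g(B)=f(B)+\lambda'\alpha(B)$ and $g(B)/\|BA\|^2=\epsilon(B)+\lambda\gamma(B)-1$, which is Theorem~17 of \cite{HPW}.

We now prove Theorem~18 there. Singular vectors are needed only to express the equality case. Write the thin singular value decomposition as $A=\sum_{i=1}^r\sigma_iU_iV_i$, with columns $U_i$ and rows $V_i$, and put $\Omega\doteq\{i:FV_i^T\neq\mb{0}\}$.

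\begin{theorem}\label{theo:reg}
We have
\[
f(B)>f(D),\qquad\epsilon(B)>\epsilon(D),\qquad\alpha(B)<\alpha(D),\qquad\gamma(B)\leq\gamma(D).
\]
Equality holds in the last relation if and only if the $\sigma_i$ with $i\in\Omega$ are all equal.
\end{theorem}

\begin{proof}
The normal equations are
\begin{equation}\label{equ:normal}
DAA^T=FA^T=B(AA^T+\lambda'I).
\end{equation}
They show that $B,D\neq\mb{0}$ and $\langle DA,BA\rangle=\|BA\|^2+\lambda'\|B\|^2>\|BA\|^2$. By the Cauchy--Schwarz inequality, $t\doteq\|BA\|/\|DA\|<1$.

Take $tD$ as the trial matrix. By (\ref{equ:proj}) and the triangle inequality,
\[
f(B)-f(D)=\|DA-BA\|^2\geq(1-t)^2\|DA\|^2=f(tD)-f(D)>0.
\]
So $f(B)>f(D)$, and $t<1$ then gives $\epsilon(B)>\epsilon(D)$. Since $tD$ fits at least as well as $B$, while $B$ is the only minimizer of $g$, we must have $\|B\|\leq t\|D\|$, with equality exactly when $B=tD$. This proves $\alpha(B)<\alpha(D)$ and $\gamma(B)\leq\gamma(D)$. It also shows that the two risks agree exactly when $B$ is a positive multiple of $D$.

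Multiplying (\ref{equ:normal}) by $U_i$ gives $DU_i=FV_i^T/\sigma_i$ and $BU_i=\frac{\sigma_i^2}{\sigma_i^2+\lambda'}DU_i$. So $B$ is such a multiple exactly when $\sigma_i$ is constant on $\Omega$.
\end{proof}

\section{Related Work}\label{sec:related}
We indicate the origin of the ideas used above.

1. Ideal graphs. The framework is due to Hu, Pan and Wu \cite{HPW}, and so are the statements, apart from the improvements noted. They observed after their Theorem~3 that the rows of one class add up to its indicator vector, which is the identity $C\tilde W=F$. They also bounded $\|\tilde W\|$ column by column. What we add in Theorem~\ref{theo:ideal} is that this identity already determines the solution, so that the analysis of the inverse matrix can be dropped. The eigenvector property of indicators in Theorem~\ref{theo:lrc} is standard in spectral clustering \cite{Luxburg}. Graph eigenvectors were used as regression targets in \cite{Cai}.

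2. Perturbation. Finite perturbation bounds for least squares go back to Wedin \cite{Wedin}, and (\ref{equ:lower}) and (\ref{equ:res}) are standard steps in that theory. The usual estimate for a consistent system is $\|X'-C\|\leq\xi\|C\|/(1-\xi)$; see, e.g., \cite[Lemma A.4]{Degleris}. Combined with $c^2\geq1-\xi^2$, it gives our risk bound with an extra factor $1/(1-\xi^2)$. That is too weak to recover the theorem of \cite{HPW} for balanced systems when $\xi$ is near one. Comparing $X'$ with $c^2C$ in place of $C$ removes the factor. We do not know an earlier source for this step.

3. Regularization. Hoerl and Kennard \cite{Hoerl} showed that the ridge solution is shorter than the least squares solution, and characterized it as the shortest one with a given residual. Scalar multiples of the least squares solution were studied as estimators by Mayer and Willke \cite{Mayer}. The proof of Theorem~\ref{theo:reg} combines these two classical ideas, and they take the place of the spectral expressions and the sign analysis in \cite{HPW}.

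\section{Future Work}\label{sec:future}
Two questions remain. (1) The proof of Theorem~\ref{theo:pert} uses only the exact fit and the independence of the rows, so it applies to every consistent least squares problem of full row rank. We have not determined how far the bounds improve when both matrices are nonnegative with unit column sums. (2) The condition $\xi<1$ still requires the noise to be below the smallest singular value. Beyond that level the rank can drop, and it would be useful to have comparable bounds for the regularized solution.

\appendix
\section{Indicators and the Leading Singular Vectors of $\tilde W$}\label{sec:gap}
It remains to prove Theorem~5 of \cite{HPW}. On an ideal graph, $\tilde W$ has one block $w\in\mathbb{R}^{r_k\times n_k}$ for each class, and the $k$th row of $F$ is the all-ones vector of that block, padded with zeros. As in the appendix of \cite{HPW}, the largest singular value is taken within each block.

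\begin{theorem}\label{theo:leading}
The vector $\mb{1}$ lies in the right singular subspace of $w$ for its largest singular value if and only if the row sums of $w$ are equal.
\end{theorem}

\begin{proof}
The map $w^T$ is injective and $w^T\mb{1}=\mb{1}$. Hence $w^Tw\mb{1}=s\mb{1}$ if and only if $w\mb{1}=s\mb{1}$. In that case all row sums of the nonnegative matrix $w^Tw$ equal $s$, so $s$ is its largest eigenvalue by the row-sum bound.
\end{proof}

The statement has to be read block by block. For the blocks $[I_2\ \ I_2]$ and $[1]$, the row sums are equal within each class, yet the second indicator belongs to the smallest singular value of $\tilde W$.

\end{document}
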